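# Where Local Smoothness Is Needed: Tight Bounds for Holes and Shells

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local-SVRG algorithm of Vainsencher, Liu and Zhang converges at a rate set by the smoothness of the losses on a ball around the optimum. We ask how much of that ball can be given up, for strongly convex problems with general convex losses in high dimension. Let $\kappa$ be the condition number on the region that is kept. For a single loss, we determine up to constant factors the number of gradient queries needed to halve the distance to the optimum in two cases. If the loss is smooth outside a known ball around the starting point, of relative radius $\theta\le1/16$, the number is $\Theta(\sqrt\kappa+\theta^3\kappa)$. If it is smooth only on a shell of relative thickness $\delta\le1/8$ around the sphere whose diameter joins the starting point to the optimum, the number is $\Theta(\sqrt{\kappa/\delta})$, provided $\kappa\ge C\delta^{-2}$. The lower bounds hold for randomized algorithms and any number of losses. For $n$ losses with known constants on the shell, we give an algorithm using $\tilde O(n/\delta^2+\sqrt{n\kappa/\delta})$ queries.

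## 1 Introduction

This paper studies objectives

$$P(w)=n^{-1}\sum_{i=1}^n f_i(w)+\frac\mu2\|w\|^2,\qquad w\in\mathbb R^d,\ d\ge2,$$

with finite convex losses $f_i$. A query returns the value and a subgradient of one loss at any point. The starting point is $0$, the minimizer is $w^*$, and we write $P^*=P(w^*)$ and $R=\|w^*\|$. Balls $B(c,r)$ are closed and Euclidean, and $C$ denotes a sufficiently large absolute constant.

Vainsencher, Liu and Zhang [16] showed that variance reduction can use local smoothness constants in place of global ones. Their Theorem 5 halves the suboptimality with $O(n+\kappa)$ queries. There $\kappa$ is measured on $B(w^*,2r)$, where $r=2\|\nabla P(0)\|/\mu\ge2R$. Two improvements suggest themselves: accelerating the rate to $n+\sqrt{n\kappa}$, and measuring $\kappa$ on a smaller set. We determine how far the two can be combined.

**Definition 1.** A function is $L$-smooth on an open set $\Omega$ if it is differentiable there and its gradient is $L$-Lipschitz on each convex subset of $\Omega$. If each $f_i$ is $L_i$-smooth on $\Omega$, we say the problem has condition number $\kappa=1+(n\mu)^{-1}\sum_iL_i$ on $\Omega$, and we put $L=\mu\kappa$.

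*Remark* 2. Our algorithms assume only convexity outside $\Omega$. They are given $\mu$, the $L_i$, and the parameters in the next two definitions, but not the direction of $w^*$.

**Definition 3.** A *hole* with center $c$, distance $b=\|w^*-c\|>0$ and relative radius $\theta$ is the ball $B(c,\theta b)$. For a problem with a hole, $\kappa$ is measured on its complement.

Theorems 6 and 8 show that for a single loss, getting within $b/2$ of $w^*$ takes $\Theta(\sqrt\kappa+\theta^3\kappa)$ queries. A hole is thus free up to relative radius $\kappa^{-1/6}$. A hole of any fixed relative radius forces the linear dependence on $\kappa$ seen in [16], although the loss is smooth everywhere else.

**Definition 4.** The *Thales sphere* $\Sigma$ is the sphere with diameter $[0,w^*]$. The *shell* $\Sigma_\delta$ is the set of points at distance less than $\delta R$ from $\Sigma$. For a problem smooth on a shell, $\kappa$ is measured on $\Sigma_\delta$, and the parameters are $R$ and $\delta$.

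Theorem 10 obtains accelerated variance reduction from smoothness on the shell alone. Theorems 12 and 13 show that for a single loss and $\kappa\ge C\delta^{-2}$, the exact price of a thin shell is a factor of order $\delta^{-1/2}$.

The holes in our lower bound can be centered at any latitude of $\Sigma$ other than $w^*$. So among regions defined by distances to $0$ and $w^*$, and up to an arbitrarily small enlargement, acceleration is possible exactly for those containing $\Sigma$ (Corollary 14).

Three earlier results are closest. Chen, Lan, Ouyang and Zhang [6] accelerate when the objective is smooth on the solid ball $B(0,4R)$. Fox et al. [9] analyze smoothness on a sublevel set, together with a global constant. Goujaud, Taylor and Dieuleveut [10] rule out acceleration under a quadratic upper bound alone, using a function with kinks arbitrarily near its minimizer. We know of no earlier bounds for holes or shells.

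Several of our tools are borrowed. Section 2 limits momentum as in intermediate gradient methods [7]. Section 3 builds on Haugazeau's projections [12], the level method of [6], ball acceleration [5] and Katyusha [1]. Drawing information from a failed accelerated step appears in [4]. The lower bounds use the classical chains [13, 14], random rotations [17], local smoothing [11] and wall functions [3].

## 2 Local smoothness outside a hole

In this section we translate and rescale so that $c=0$ and $\|w^*\|=1$. Only the $\mu$-strong convexity of $P$ is used, not the form of the regularizer.

### 2.1 The Escape algorithm

It suffices to find a halfspace that contains $w^*$ and misses the hole, since ordinary acceleration works there. To find one, we run an accelerated method around the hole, where $P$ may be rough. We measure its progress at points shifted toward $w^*$, where $P$ is smooth. The algorithm never sees those points.

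**Lemma 5.** *Let $q(x)=(1-\lambda)x+\lambda w^*$ with $0<\lambda<1$. Let $A$ be a linearization of $P$ at $y$, and put $\xi=P^*-A(w^*)\ge0$. If $P\circ q$ is $L$-smooth near the segment from $x$ to $2y-x$, then*

$$P(q(x))\le A(q(x))+2\lambda\xi+L\|x-y\|^2 .$$

*Proof.* The function $P-A$ is convex and nonnegative. It vanishes at $y$ and equals $\xi$ at $w^*$. So $e=(P-A)\circ q$ satisfies $e(y)\le\lambda\xi$. Smoothness gives $e(x)+e(2y-x)\le2e(y)+L\|x-y\|^2$, and $e(2y-x)\ge0$. $\square$

**Algorithm 1** Escape: find a halfspace containing $w^*$ and missing the hole.

1. Set $X=B(0,2\theta)$, $\lambda=8\theta$, $T=1+\lceil14\theta\sqrt\kappa+1536\theta^3\kappa\rceil$, $\beta=2L\max\{1,\lambda T\}$ and $x_0=z_0=0$.
2. For $t=1,\dots,T$:
   - (a) Set $\alpha_t=\max\{2\lambda,2/(t+1)\}$ and $y_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$. Query $g_t\in\partial P(y_t)$.
   - (b) Set $z_t=\arg\min_{z\in X}\ t(1-\lambda)\langle g_t,z\rangle+\beta\|z-z_{t-1}\|^2$.
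   - (c) Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.
3. With $G=\sum_ttg_t$, return $\mathcal H=\{w:\langle-G,w\rangle\ge2\theta\|G\|\}$.

**Theorem 6.** *Let $n=1$ and $0<\theta\le1/16$. For a problem with a known hole, a point within $b/2$ of $w^*$ can be found with $O(\sqrt\kappa+\theta^3\kappa)$ queries. Each further halving of the distance takes $O(\sqrt\kappa)$ queries.*

*Remark* 7. The error $2\lambda\xi$ in Lemma 5 is paid for by the slack $\xi$ of the same linearization at the optimum, provided $\alpha_t\ge2\lambda$. This costs one factor of $\theta$. The other two come from the squared radius of $X$.

*Proof.* All iterates lie in $X$, so $2y_t-x_t\in B(0,6\theta)$. The image of this ball under $q$ is at distance at least $2\theta$ from the origin, so Lemma 5 applies at $x_t,y_t$. Strong convexity gives

$$P(q(x_t))-P^*\ge\tfrac\mu2(1-\lambda)^2(1-2\theta)^2\ge\mu/12 .$$

Hence $E_t=P(q(x_t))-P^*-\mu/12$ is nonnegative.

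Let $A_t$ be the linearization at $y_t$, with slack $\xi_t$. Then

$$A_t(q(x_t))\le(1-\alpha_t)P(q(x_{t-1}))+\alpha_tA_t(q(z_t)),$$

$$A_t(q(z_t))=P^*-\xi_t+(1-\lambda)\langle g_t,z_t-w^*\rangle .$$

Also $x_t-y_t=\alpha_t(z_t-z_{t-1})$. Lemma 5 and $\alpha_t\ge2\lambda$ now give

$$E_t\le(1-\alpha_t)E_{t-1}+\alpha_t\Big[(1-\lambda)\langle g_t,z_t-w^*\rangle+L\alpha_t\|z_t-z_{t-1}\|^2-\frac\mu{12}\Big].\tag1$$

Put $\omega_t=t/\alpha_t=\min\{t/(2\lambda),\,t(t+1)/2\}$ and $\omega_0=0$. Checking which term attains the minimum at $t-1$ shows that $\omega_t-t\le\omega_{t-1}$. Step 2(b) gives, for every $u\in X$,

$$t(1-\lambda)\langle g_t,z_t-u\rangle+\beta\|z_t-z_{t-1}\|^2\le\beta\big(\|u-z_{t-1}\|^2-\|u-z_t\|^2\big).$$

Multiply (1) by $\omega_t$, use $Lt\alpha_t\le\beta$, and sum over $t$:

$$0\le\omega_TE_T\le4\beta\theta^2+(1-\lambda)\langle G,u-w^*\rangle-\mu T^2/24 .$$

The choice of $T$ makes $\mu T^2/24>4\beta\theta^2$. Thus $\langle G,u-w^*\rangle>0$ for every $u\in X$, which means $G\ne0$ and $w^*\in\mathcal H$.

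The halfspace $\mathcal H$ misses the hole, so $P$ is $L$-smooth on it. Its shortest point is within distance $1$ of $w^*$. From a point at distance $D$, the accelerated projected gradient method [15] queries only in $\mathcal H$ and has error at most $2LD^2/t^2$ after $t$ steps. By strong convexity it halves $D$ in $O(\sqrt\kappa)$ steps. $\square$

### 2.2 A matching lower bound

**Theorem 8.** *Fix $n\ge1$, $0<\theta\le1/16$, $\kappa\ge C$, $b>0$ and a center $c$, in a sufficiently large dimension polynomial in $\kappa$. Any randomized algorithm that finds a point within $b/2$ of $w^*$ with probability at least $1/2$, on all problems with this hole, needs $\Omega(\sqrt\kappa+\theta^3\kappa)$ queries. The hard instances have $c\in\Sigma$ and are globally smooth with constant $\mu\operatorname{poly}(\kappa)$.*

The proof is in Section 6. It shows that smoothness elsewhere cannot replace smoothness in the hole, even if a polylogarithmic dependence on the global constant is allowed.

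## 3 Local smoothness on a shell

Let $\mathcal T$ be the solid ball bounded by $\Sigma$, and let $h(w)=R/2-\|w-w^*/2\|$ be the depth in $\mathcal T$. The function $h$ is concave and $1$-Lipschitz. Put $s=\delta R/3$, so that $\Sigma_\delta=\{|h|<3s\}$. Define $H(z)=\{w:\langle z,w-z\rangle\ge0\}$. We use four elementary facts, for $\delta\le1/8$.

- **(G1)** $z\in\mathcal T$ if and only if $w^*\in H(z)$. Hence the shortest point of any closed convex set containing $w^*$ lies in $\mathcal T$.
- **(G2)** If $w\in H(z)$, then $\|w\|^2\ge\|z\|^2+\|w-z\|^2$.
- **(G3)** If $h(y)\ge t>0$, then $y+ty/\|y\|\in\mathcal T$.
- **(G4)** Every point of $\Sigma_\delta$ is joined to $w^*$ by a path in $\Sigma_\delta$ of length at most $2R$. So $\|\nabla P\|\le2LR$ on $\Sigma_\delta$, and $P-P^*\le2LR^2$ on $\Sigma$. By convexity the second bound holds on all of $\mathcal T$.

Our iterates stay in or near $\mathcal T$. If a step fails for lack of smoothness, it must have been taken deep inside $\mathcal T$. Then (G3) lets us move outward, which can happen only $O(1/\delta)$ times.

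**Level search.** Both algorithms below are *probes*. A probe receives a level $\ell$, an accuracy $\epsilon$, and a point $z\in\mathcal T$ with $\|z\|\ge R-p$. If $\ell\ge P^*$, it must return $x$ with $P(x)\le\ell+\epsilon$ within a known budget. We stop it without an answer if the budget is exhausted or an operation is undefined.

Maintain $\hat w$ and $\Delta$ with $P(\hat w)-P^*\le\Delta$, starting from $\hat w=0$ and $\Delta=2LR^2$. While $\Delta>\mu s^2/8$, call the probe with

$$\ell=P(\hat w)-2\Delta/3,\qquad\epsilon=\Delta/3,\qquad p=\min\{R,\sqrt{8\Delta/\mu}\}\ge s .$$

For $z$, take the shortest point of $B(\hat w,\sqrt{2\Delta/\mu})$. This ball contains $w^*$, so $z\in\mathcal T$ and $\|z\|\ge R-p$.

If the probe returns $x$, replace $\hat w$ by $x$. If it does not, then $\ell<P^*$. In both cases $\Delta$ may be replaced by $2\Delta/3$.

### 3.1 The Shell-Katyusha algorithm

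The inner solver is Katyusha on a small ball. Section 8 proves the following guarantee.

**Lemma 9.** *Suppose $B(y,3r)\subset\Sigma_\delta$, and let $\eta>0$ and $0<\nu<1/2$. With*

$$O\Big(\big(n+\sqrt{nLr^2/\eta}\big)\log\frac{2+LRr/\eta}{\nu}\Big)$$

*queries, Katyusha finds $x'\in B(y,r)$ whose linearization $A$ satisfies $P(x')\le\min_{B(y,r)}A+\eta$ with probability at least $1-\nu$.*

We run this solver for the same number of queries whether or not its hypothesis holds.

**Algorithm 2** Shell-Katyusha probe, with $\alpha=s/R$, $r=\alpha s$ and $\eta=\alpha\epsilon/2$.

1. Begin an epoch: set $\bar z=x=z$.
2. Repeat:
   - (a) Set $y=(1-\alpha)x+\alpha z$. Run the solver on $B(y,r)$ to get $x'$, and compute the linearization $A$ of $P$ at $x'$. If $P(x')\le\ell+\epsilon$, return $x'$.
   - (b) If $P(x')\le\min_{B(y,r)}A+\eta$, replace $z$ by the shortest point of $H(\bar z)\cap H(z)\cap\{A\le\ell\}$. Replace $x$ by $x'$ if $P(x')<P(x)$.
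   - (c) Otherwise replace $z$ by the longer of $z$ and $y+2sy/\|y\|$, and go to step 1.

**Theorem 10.** *Let $0<\delta\le1/8$ and $0<\varepsilon\le\mu R^2/2$. For a problem with condition number $\kappa$ on $\Sigma_\delta$, a point with $P(w)-P^*\le\varepsilon$ can be found with probability at least $0.9$ using*

$$O\Big(\Big(\frac n{\delta^2}+\sqrt{\frac{n\kappa}\delta}\Big)\log^3\frac\kappa\delta+(n+\sqrt{n\kappa})\log\frac{\mu R^2}\varepsilon\Big)$$

*queries.*

*Remark* 11. For $f_i(w)=\phi_i(x_i^\top w)$, the constant $L_i$ involves $\phi_i''$ only within $(1/2+\delta)R\|x_i\|$ of $x_i^\top w^*/2$. The interval used in [16] has half-width at least $4R\|x_i\|$.

*Proof.* The budgets below allow $\operatorname{poly}(\kappa/\delta)$ solver calls in all. Take $\nu$ inverse polynomial in $\kappa/\delta$, so that with probability $0.95$ every call satisfying the hypothesis of Lemma 9 succeeds. Assume this event, and consider a probe with $\ell\ge P^*$.

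*Invariants.* Let $Z$ be the convex hull of the values of $z$ in the current epoch. We claim that $Z\subset\mathcal T\cap H(\bar z)$ and that $x$ is within $s$ of $Z$.

Step (b) preserves the first property by (G1), since $A(w^*)\le P^*\le\ell$. The second is preserved because $y$ is within $(1-\alpha)s$ of $Z$ and $\|x'-y\|\le\alpha s$. In particular, $h(y)\ge-s$ and $\|y\|\ge\|\bar z\|-s$.

If $h(y)<2s$, then $B(y,3r)\subset\Sigma_\delta$, so the test in (b) succeeds. Step (c) therefore occurs only when $h(y)\ge2s$. By (G3), the new $z$ lies in $\mathcal T$, and its norm is at least $\|\bar z\|+s$. This proves the claim, and shows that there are at most $1+p/s$ epochs.

*Number of steps.* The norm of $z$ never decreases and never exceeds $R$. Call a step (b) *long* if it moves $z$ by more than $s$. By (G2), there are at most $2Rp/s^2$ long steps.

Consider any other step (b), and let $g=\nabla A$. The old $z$ satisfies $A(z)\le\ell+s\|g\|$. Since $r=\alpha s$,

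$$P(x')\le A(y)-r\|g\|+\eta\le(1-\alpha)P(x)+\alpha\ell+\alpha\epsilon/2 .$$

Thus $P(x)-\ell-\epsilon/2$ contracts by a factor $1-\alpha$. It starts each epoch below $2LR^2$ by (G4), and it does not increase within an epoch. So an epoch has at most $\alpha^{-1}\ln(4LR^2/\epsilon)$ such steps before the probe returns. As $\epsilon\ge\mu s^2/24$, the probe takes $O((Rp/s^2)\log(\kappa/\delta))$ steps.

*Cost.* We have $r^2/\eta=2s^3/(R\epsilon)$, $p\le R$ and $p^2\le24\epsilon/\mu$. Hence

$$\frac{Rp}{s^2}\Big(n+\sqrt{nLr^2/\eta}\Big)=O\big(n/\delta^2+\sqrt{n\kappa/\delta}\big).$$

The step count, Lemma 9 and the level search each contribute a factor $O(\log(\kappa/\delta))$.

When the search ends, $w^*\in B(\hat w,s/2)$ and $B(\hat w,3s/2)\subset\Sigma_\delta$. Run Katyusha on $B(\hat w,s/2)$ with strong convexity $\mu$, as justified in Section 8, to expected error $\varepsilon/20$. This gives the last term of the bound, and Markov's inequality gives the stated probability. $\square$

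### 3.2 The exact price of a thin shell

For one loss, the inner solver and the logarithms can be removed.

**Theorem 12.** *Let $n=1$, $0<\delta\le1/8$ and $\kappa\ge\delta^{-2}$. For a problem with condition number $\kappa$ on $\Sigma_\delta$, a point within $R/2$ of $w^*$ can be found deterministically with $O(\sqrt{\kappa/\delta})$ queries.*

*Proof.* Modify the probe as follows. At step $t$ of an epoch, put $\alpha=2/(t+1)$ and $y=(1-\alpha)x+\alpha z$, and let $A$ be the linearization at $y$. Let $z'$ be the shortest point of $H(\bar z)\cap H(z)\cap\{A\le\ell\}$, and put $x'=(1-\alpha)x+\alpha z'$. Return $x'$ if $P(x')\le\ell+\epsilon$. Otherwise test whether

$$P(x')\le A(x')+\tfrac L2\|x'-y\|^2.\tag2$$

If (2) holds, accept $(x',z')$. If it fails, let $v=(x'+y)/2$, replace $z$ by the longer of $z$ and $v+sv/\|v\|$, and begin a new epoch.

Suppose $\ell\ge P^*$. The iterates of an epoch lie in $\mathcal T\cap H(\bar z)$. If (2) fails, the segment $[y,x']$ contains a point of depth at least $3s$. Concavity of $h$ then gives $h(v)\ge s$. By (G3), the new $z$ lies in $\mathcal T$ and has norm at least $\|\bar z\|+s$. There are thus $J\le1+R/s$ epochs.

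An accepted step satisfies

$$P(x')-\ell\le(1-\alpha)(P(x)-\ell)+\tfrac L2\alpha^2\|z'-z\|^2 .$$

Multiply by $t(t+1)$, sum, and use (G2). An epoch with $m$ accepted steps then increases $\|z\|^2$ by at least $m^2\epsilon/(2L)$. These increases total at most $R^2$. By Cauchy–Schwarz, the probe takes at most $J+\sqrt{2LJR^2/\epsilon}$ steps.

Stop the level search once $\Delta\le\mu R^2/8$. Summing over its geometrically decreasing values of $\epsilon$ gives $O(\delta^{-1}\log\kappa+\sqrt{\kappa/\delta})$ queries. The second term dominates when $\kappa\ge\delta^{-2}$. $\square$

**Theorem 13.** *Fix $n\ge1$, $0<\delta\le1/8$ and $\kappa\ge C\delta^{-2}$, in a sufficiently large dimension polynomial in $\kappa$. Any randomized algorithm that finds a point within $R/2$ of $w^*$ with probability at least $1/2$, on all problems with condition number $\kappa$ on $\Sigma_\delta$, needs $\Omega(\sqrt{\kappa/\delta})$ queries. The hard instances are globally smooth with constant $\mu\operatorname{poly}(\kappa)$.*

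The proof is in Section 7.

## 4 Which regions suffice

For a closed set $S\subset\mathbb R^2$, define the region

$$\Omega_S=\{w:(\|w\|/R,\ \|w-w^*\|/R)\in S\}.$$

Examples include balls around $w^*$ or $0$ and tubes around the segment $[0,w^*]$.

**Corollary 14.** *Measure $\kappa$ on the open $\delta R$-neighborhood of $\Omega_S$.*

1. *If $\Sigma\subset\Omega_S$, then for every fixed $\delta>0$, error $\varepsilon$ is reached with probability $0.9$ using $n+\sqrt{n\kappa}$ queries, up to factors polylogarithmic in $\kappa$ and $\mu R^2/\varepsilon$.*
2. *Otherwise there are $\delta,\gamma>0$, depending only on $S$, with the following property. For large $\kappa$ and in high dimension, getting within $\gamma R$ of $w^*$ with probability $1/2$ needs at least $\gamma\kappa$ queries.*

*Proof.* The first claim is Theorem 10. For the second, the complement of $\Omega_S$ is open and meets $\Sigma$. It therefore contains a ball around some $c\in\Sigma\setminus\{w^*\}$. The radius of this ball and the distance $\|w^*-c\|$ can be taken to be fixed multiples of $R$ depending only on $S$. For small $\delta$ and $\theta$, the hole at $c$ misses the neighborhood of $\Omega_S$. Apply Theorem 8. $\square$

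In particular, the ball of [16] can be shrunk to radius $(1+\gamma)R$, for any fixed $\gamma>0$, while the rate is accelerated. At radius $(1-\gamma)R$, no algorithm improves its linear dependence on $\kappa$.

The results have three limits. The lower bounds use general convex losses rather than linear predictors. For large $n$, our bounds do not match in $\theta$ or $\delta$, and for shells with $\kappa<C\delta^{-2}$ we do not determine the complexity even when $n=1$. Corollary 14 also does not cover regions that depend on the function itself, such as sublevel sets.

# Supplementary Material

## 5 Hiding directions from a randomized algorithm

In both lower bounds all $n$ losses are equal, so it suffices to construct one strongly convex objective. Scaling then gives any desired $\mu$ and distance.

Let $x=w-c$, with $c=0$ in the shell construction. Let $v_1,\dots,v_N$ be uniformly random orthonormal vectors orthogonal to $c$, and write $y_k=\langle v_k,x\rangle$. For $0<\tau<1$, define the open sets

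$$U_j=\{x:|y_k|<\tau(1+\|x\|)\text{ for all }k\ge j\}.$$

**Lemma 15.** *Let $P$, depending on the $v_k$, be $1$-strongly convex, with subgradients of norm at most $G(1+\|x\|)$ for a fixed $G\ge1$. Let $m<N$. Suppose that for each $j\le m$, the function $P$ agrees on $U_j$ with a finite convex function $P_j$ that depends only on $v_1,\dots,v_j$. Put $\Lambda=4G/\tau$ and*

$$\hat P(x)=\min_{x'}\ P(x')+\tfrac\Lambda2\|x'-x\|^2 .$$

1. *$\hat P$ is $1/2$-strongly convex, globally $\Lambda$-smooth, and has the same minimizer as $P$.*
2. *If $P$ is $L$-smooth on an open set containing $B(x,\tau(1+\|x\|)/4)$, then $\hat P$ is $L$-smooth near $x$.*
3. *Let $d\ge N+160N^2/\tau^2$. With probability at least $0.9$, the output of an algorithm making at most $m$ queries to $\hat P$ satisfies $|y_k|\le\tau(1+\|x\|)/4$ for all $k>m$.*

*Proof.* The first claim consists of standard properties of the Moreau envelope.

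Let $\pi(x)$ be the minimizing $x'$. The map $\pi$ is nonexpansive, and $\nabla\hat P(x)=\Lambda(x-\pi(x))\in\partial P(\pi(x))$. Monotonicity of $\partial P$ gives

$$\|x-\pi(x)\|\le G(1+\|x\|)/\Lambda=\tau(1+\|x\|)/4 .$$

The second claim follows.

Call $x$ *$j$-blind* if $|y_k|\le\tau(1+\|x\|)/4$ for all $k\ge j$. For such $x$, the last bound gives $\pi(x)\in U_j$. Then $\pi(x)$ is a local, and hence global, minimizer in the definition of the envelope $\hat P_j$ of $P_j$. So $\hat P$ and $\hat P_j$ have the same value and gradient at $x$.

Consider an auxiliary run in which query $t$ is answered using $\hat P_t$. Pad it to $m$ queries and count the output as point $m+1$. Point $t$ depends only on $v_1,\dots,v_{t-1}$ and the algorithm's coins. Given these, each $v_k$ with $k\ge t$ is uniform on a sphere in a subspace of dimension at least $d-N$. Hence $\mathbb E\,y_k^2\le\|x\|^2/(d-N)$.

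By Markov's inequality and a union bound, every point $t$ is $t$-blind except with probability $16N^2/(\tau^2(d-N))\le0.1$. On that event the real and auxiliary runs coincide, by induction on $t$. $\square$

Averaging over the $v_k$ turns the third claim into a lower bound on some fixed instance.

## 6 Proof of Theorem 8

We place a nonsmooth chain in the hole and cover it by its own Moreau envelope outside the hole. A wall prevents the algorithm from learning anything from the smooth part.

**Construction.** Take $b=1$, an integer $T\ge1$ and $N=T+1$. Set

$$s=\frac\theta{10},\qquad a=\frac s{2\sqrt T},\qquad M=\frac{12}a,\qquad\tau=\min\Big\{\frac a{24T},\frac{s^2}4\Big\}.$$

Define the unit vector

$$u=a\sum_{k\le T}v_k+\sqrt{1-s^2/4}\;v_{T+1}.$$

Let $K$ be the convex hull of $B(0,s)\cup\{u\}$, and let $\chi=1+(1+\theta^2)^{-1/2}\in(1,2)$. Put

$$\mathcal N_j(x)=\max_{k\le j}\Big(6-\frac{6y_k}a-\frac kT\Big),$$

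$$F(x)=\max\{\mathcal N_T(x),\ M\operatorname{dist}(x,K),\ 3-\chi\langle u,x\rangle\}.$$

The function $F$ is convex and $M$-Lipschitz. Let $\tilde F$ be its Moreau envelope with parameter $\nu=2.5M^2/\theta$. Then $\tilde F$ is $\nu$-smooth, and

$$F-0.2\theta\le\tilde F\le F,$$

because $M^2/(2\nu)=0.2\theta$. With $\gamma(x)=\sqrt{\theta^2+\|x\|^2}$, define

$$P(x)=\max\{F(x)+1.2\theta,\ \tilde F(x)+\gamma(x)\}+\tfrac12\|x\|^2 .$$

Its subgradients satisfy the bound in Lemma 15 with $G=M+1$.

**Smoothness.** For $\|x\|\le5s=\theta/2$ we have $\gamma<1.2\theta$, so the first term attains the maximum. For $\|x\|\ge\theta$ we have $\gamma>1.4\theta$, so the second term does. Outside $B(0,\theta)$, the function $P$ is therefore smooth with constant

$$\nu+1/\theta+1=O(T/\theta^3).$$

**The minimizer is $u$.** At $u'=(1+\chi/\nu)u$, the three terms of $F$ satisfy

$$\mathcal N_T(u')<0,\qquad M\operatorname{dist}(u',K)\le2M/\nu<\tfrac12,\qquad3-\chi\langle u,u'\rangle>1-4/\nu>\tfrac12 .$$

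Thus $\nabla F(u')=-\chi u=\nu(u-u')$. So $u'$ is the proximal point of $u$, and $\nabla\tilde F(u)=-\chi u$. This cancels the gradient $\chi u$ of $\gamma+\frac12\|x\|^2$ at $u$. Since $u\perp c$, we have $w^*=c+u$ and $c\in\Sigma$.

**The chain property.** Fix $j\le T$ and $x\in U_j$. If $\|x\|\ge s$, then

$$\langle x,u\rangle\le\tfrac s2\|x\|+\tau(1+\|x\|)<s\|x\| .$$

Whenever $\langle x,u\rangle<s\|x\|$, the set $K$ lies in the halfspace $\{\langle x/\|x\|,\cdot\rangle\le s\}$, so $\operatorname{dist}(x,K)=(\|x\|-s)_+$. This formula therefore holds throughout $U_j$.

Suppose $\|x\|\le3s$. Then $|y_k|<2\tau\le a/(12T)$ for $k\ge j$. Consequently $\mathcal N_T=\mathcal N_j\ge4.5$, while the affine term of $F$ is at most $4$.

Suppose instead $\|x\|\ge3s$. Then

$$M(\|x\|-s)\ge8\|x\|/a>6+6\|x\|/a,$$

and the right side bounds $\mathcal N_T$, $\mathcal N_j$ and the affine term. In both cases,

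$$F=F_j:=\max\{\mathcal N_j,\ M(\|x\|-s)_+\}\quad\text{on }U_j .$$

The second case also shows that $F=M(\|x\|-s)$ on the open set $\{\|x\|>3s,\ \langle x,u\rangle<s\|x\|\}$. If $x\in U_j$ and $\|x\|\ge4s$, moving $x$ radially inward by $M/\nu<s$ stays in this set and gives the proximal point. So $\tilde F(x)=M(\|x\|-s)-0.2\theta$ at such points.

For $\|x\|\le5s$, the first term in $P$ attains the maximum, and the same is true of the function below. Hence on $U_j$, $P$ equals

$$P_j=\max\{F_j+1.2\theta,\ M(\|x\|-s)-0.2\theta+\gamma\}+\tfrac12\|x\|^2 .$$

This function is convex and depends only on $v_1,\dots,v_j$.

**Conclusion.** Apply Lemma 15 with $m=T$. The function $\hat P$ is $O(T/\theta^3)$-smooth outside $B(0,2\theta)$. After $T$ queries, with probability $0.9$, the output has either $\|x\|>2$ or $|y_{T+1}|\le\tau$. In both cases it is farther than $1/2$ from $u$.

Replace $\theta$ by $\theta/2$ and take $T$ to be a small multiple of $\theta^3\kappa$. This proves the bound $\Omega(\theta^3\kappa)$ whenever $\theta^3\kappa\ge C$. In that range $G$ and $1/\tau$ are polynomial in $\kappa$, and so are $\Lambda$ and the required dimension.

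For the classical term $\sqrt\kappa$, use the same construction with $\theta=1/32$. Then $\hat P$ is globally smooth with $\Lambda=O(T^2)$, so it is admissible for every hole. Take $T$ to be a small multiple of $\sqrt\kappa$. $\square$

## 7 Proof of Theorem 13

Here the smooth cover is a quadratic chain. Near the sphere, the coordinates of a point must drop from their optimal value to zero within about $\delta T$ positions. This makes the cover large enough to hide the rough part.

**Construction.** Let $\delta\le1/4$, and let $N=T\ge\delta^{-3/2}$, so that $\delta T\ge1$. Set

$$a=T^{-1/2},\qquad w^*=a\sum_kv_k,\qquad y_0=a,\qquad\Gamma=4500\,\delta T^2,\qquad\zeta=\frac a{4\Gamma},\qquad\tau=\frac\zeta4 .$$

For $j\le T$, define

$$Q_j(w)=\Gamma\Big[\|w\|^2+\sum_{k\le j}\Big((y_k-a)_+^2-(y_k-\zeta)_+^2+(y_{k-1}-y_k-2\zeta)_+^2\Big)\Big],$$

$$\mathcal N_j(w)=\max_{k\le j}\Big(8-\frac{32y_k}a-\frac kT\Big).$$

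Write $Q=Q_T$ and $\mathcal N=\mathcal N_T$.

The function $y^2+(y-a)_+^2-(y-\zeta)_+^2$ is convex and $2$-smooth. It lies between $\operatorname{dist}(y,[0,a])^2$ and $y^2$. So each $Q_j$ is convex, nonnegative, $10\Gamma$-smooth and at most $\Gamma(5\|w\|^2+2)$. For the box $\mathcal B=\{\sum_kt_kv_k:0\le t_k\le a\}$, we also have

$$Q\ge\Gamma\operatorname{dist}(w,\mathcal B)^2+\Gamma\sum_k(y_{k-1}-y_k-2\zeta)_+^2.\tag3$$

Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Put

$$A(w)=2-\langle w^*,w\rangle,\qquad\Psi=A+\varphi(Q-A),\qquad W=20\Gamma(\|w\|^2-4).$$

The function $\Psi$ is convex, and $\max\{A,Q-1/2\}\le\Psi\le\max\{A,Q\}$. Define

$$P=\max\{\Psi,\mathcal N,W\}+\tfrac12\|w\|^2 .$$

Its subgradients satisfy the bound in Lemma 15 with $G=O(\Gamma)$.

**On the shell, $\Psi$ attains the maximum.** There $W<0<A\le2.5$, so only $\mathcal N$ needs checking. Let $t=\min_ky_k/a$.

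- If $t\ge1/4$, then $\mathcal N<0<\Psi$.
- If $t<-1$, then $\mathcal N\le40|t|$, whereas (3) gives $Q\ge4500t^2$.
- If $-1\le t<1/4$, then $\mathcal N\le40$, and it suffices to prove $Q>41$.

Suppose in the last case that $Q\le41$. By (3) and $\delta^3T^2\ge1$, the projection $\bar w$ of $w$ on $\mathcal B$ is within $\delta$ of $w$. Hence $h(\bar w)\le2\delta$. Writing the coordinates of $\bar w$ as $a\bar t_k$, we get

$$\frac1T\sum_k\bar t_k(1-\bar t_k)=\frac14-\|\bar w-w^*/2\|^2=h(\bar w)(1-h(\bar w))\le2\delta .$$

So at most $11\delta T$ indices have $a/4<y_k<3a/4$.

The sequence $y_k$ starts at $y_0=a$ and reaches a value below $a/4$. It must therefore fall by at least $a/2$ over at most $11\delta T+1\le12\delta T$ consecutive steps. Since $2\zeta T\le a/6$, inequality (3) and Cauchy–Schwarz give

$$Q\ge\frac{\Gamma(a/3)^2}{12\delta T}=\frac{4500}{108}>41,$$

a contradiction.

**Smoothness and minimizer.** On the shell, $P=\Psi+\frac12\|w\|^2$. Wherever $\varphi''(Q-A)\ne0$ there, we have $Q\le3.5$, and so

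$$\|\nabla Q\|^2\le2(10\Gamma)Q\le70\Gamma .$$

The chain rule shows that $P$ is $O(\Gamma)$-smooth on the shell.

Also $Q(w^*)\le2\Gamma Ta\zeta=1/2<A(w^*)$. Thus $P=A+\frac12\|w\|^2$ near $w^*$, and $\nabla P(w^*)=0$.

**The chain property.** Define the convex function

$$P_j=\max\{Q_j-\tfrac12,\ \mathcal N_j,\ W\}+\tfrac12\|w\|^2 .$$

For $\|w\|\ge3$, the term $W$ attains the maximum in both $P$ and $P_j$.

For $w\in U_j$ with $\|w\|<3$, we have $|y_k|<\zeta\le a/(64T)$ for all $k\ge j$. Hence

$$Q=Q_j,\qquad\mathcal N=\mathcal N_j>6,\qquad A\le5 .$$

If $Q\ge A+1$, then $\Psi=Q-1/2$. Otherwise both $\Psi$ and $Q-1/2$ are at most $5.5$, and neither affects the maximum. So $P=P_j$ on $U_j$.

**Conclusion.** Apply Lemma 15 with $m=\lfloor T/2\rfloor$. The function $\hat P$ is $O(\delta T^2)$-smooth on $\Sigma_{\delta/2}$. With probability $0.9$, the output either has norm greater than $3$ or satisfies $|y_k|\le\zeta$ for all $k>m$. In the latter case its squared distance to $w^*$ is at least

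$$\tfrac T2(a-\zeta)^2>\tfrac14 .$$

Replace $\delta$ by $2\delta$ and take $T$ to be a small multiple of $\sqrt{\kappa/\delta}$. The hypothesis $\kappa\ge C\delta^{-2}$ ensures the required lower bound on $T$. The constant $\Lambda$ and the dimension are polynomial in $\kappa$. $\square$

## 8 Proof of Lemma 9

We use two published results.

- **Extension** [2]. Suppose values and gradients on a set satisfy
$$f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\frac{\|\nabla f(v)-\nabla f(u)\|^2}{2L_i}\tag4$$
for all $u,v$ in the set. Then they extend to a convex, globally $L_i$-smooth function.
- **Katyusha** [1, Section 5]. Consider an average of convex, globally smooth losses with known constants of mean $\bar L$, plus a $\sigma$-strongly convex proximal term $\psi$. The expected error is reduced by a factor $\rho\ge2$ with $O((n+\sqrt{n\bar L/\sigma})\log\rho)$ queries. When started in the domain of $\psi$, the method queries only in that domain.

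Smoothness on a set does not by itself imply (4) there [8], which is why the lemma assumes a larger ball. Replace $L_i$ by $L_i+\mu$, so that the constants are positive and have mean $L$.

For $u,v\in B(y,r)$, the convex function $f_i-\langle\nabla f_i(u),\cdot\rangle$ is minimized at $u$. A gradient step on it from $v$, with step size $1/L_i$, has length at most $2r$ and stays in $B(y,3r)$. The descent inequality for this step is (4).

So on $B(y,r)$ the losses agree with globally smooth convex functions. Katyusha's guarantee therefore holds when $\psi$ includes the indicator of that ball. This also justifies the last stage of Theorem 10.

Apply Katyusha from $y$ to $P_\sigma=P+\frac\sigma2\|\cdot-y\|^2$ on $B(y,r)$, with $\sigma=\eta/r^2$. Put $L'=L+\sigma$. The initial error is at most $2LRr$ by (G4). By Markov's inequality, the stated number of queries gives error at most $\eta^2/(32L'r^2)$ with probability $1-\nu$.

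At such a point $x'$,

$$\max_{w\in B(y,r)}\langle\nabla P_\sigma(x'),x'-w\rangle\le\eta/2 .$$

Otherwise, moving a fraction $\eta/(8L'r^2)\le1$ of the way toward the maximizer would decrease $P_\sigma$ by more than $\eta^2/(32L'r^2)$.

Finally, $\sigma\langle x'-y,w-x'\rangle\le\sigma r^2/4=\eta/4$ for all $w\in B(y,r)$. Adding the two bounds gives

$$P(x')-\min_{B(y,r)}A=\max_{w\in B(y,r)}\langle\nabla P(x'),x'-w\rangle\le\eta .\qquad\square$$
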